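# Local Controllability of a Magnetic Head Swimmer with $N$ Links, in the Plane and in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magnetic head can propel a passive elastic flagellum through a viscous fluid. Within resistive force theory, Palazzolo, Binois and Giraldi found obstructions to the small-time local controllability (STLC) of this swimmer for two links and planar motion. We treat any number of links, in the plane and in space. If the drag anisotropies of the head and the tail do not have opposite signs, we prove that small-amplitude strokes driven by bounded fields move the swimmer along its axis in at most one direction, whatever their duration. For arbitrary drag coefficients, we decide STLC with small fields and with bounded fields, except when certain Lie brackets vanish simultaneously. The planar two-link swimmer is never STLC when the tangential drag of its tail is at most the normal drag. In contrast, we give an explicit two-link swimmer, with opposite anisotropies, that is STLC in space.

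## I. Introduction

Magnetic microrobots are candidates for tasks such as targeted drug delivery, since they can be actuated from a distance. A simple design joins a magnetized head to a non-magnetic elastic tail. An oscillating field turns the head, the tail bends, and the resulting wave produces thrust [12], [13]. For precise positioning, one needs to know whether small errors can be corrected by small motions.

For planar swimmers with two or three magnetized links, this question was studied in [2]–[4]. Palazzolo, Binois and Giraldi [1] considered the case where only the head is magnetized. Their theorem concerns two links in a plane. It excludes small-time local controllability with bounded fields when a coefficient $\alpha$ is nonzero. When $\alpha=0$, it excludes it for transverse fields that are small in $W^{1,\infty}$. They examine a longer tail numerically and leave the spatial problem open.

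General obstructions for one input are due to Sussmann [5], Stefani [6], Kawski [7], and Beauchard and Marbach [8]–[10]. Results for several inputs are given in [4] and by Gherdaoui [11]. These criteria concern small times, and they require knowledge of Lie brackets that become more complicated with each added link.

We extend the theorem of [1] in three ways, for every number of links and in both dimensions.

- If the two drag anisotropies do not have opposite signs, the obstruction holds for small-amplitude motions of any duration. This covers a true sphere and the experimental parameters used in [1].
- When $\alpha=0$ and the next quadratic coefficient is nonzero, smallness in $L^\infty$ replaces smallness in $W^{1,\infty}$.
- Under a nondegeneracy condition, we obtain necessary and sufficient conditions. Explicit examples show that controllability does occur.

Section II recalls the model, and Section III introduces the definitions and tools. The results are stated in Section IV and proved in Section V. Section VI concludes. The two-link computations are in the Appendices.

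## II. Mathematical Modeling

### A. Swimmer's parametrization

We use the model of [1]. The head has radius $r$, center $X$, orientation $R^h$, angular velocity $\Omega$ and axis $d_0=R^he_1$. The tail has $N\ge1$ links of length $l$ and unit directions $d_1,\dots,d_N$. The points of link $i$ are
$$x^i(s)=X-rd_0-l\sum_{1\le n<i}d_n-sd_i,\qquad 0\le s\le l .$$
The state is $q=(X,R^h,d_1,\dots,d_N)$. We denote by $0$ the equilibrium $X=0$, $R^h=I$, $d_i=e_1$. Near it we write
$$d_i=\cos|\theta_i|\,e_1+\sin|\theta_i|\,\frac{\theta_i}{|\theta_i|},\quad \theta_i\perp e_1,\qquad \theta=(\theta_0,\dots,\theta_N),\qquad x=X\cdot e_1 .$$
The *spatial* swimmer is driven by a field $B=(u_1,u_2,u_3)\in L^\infty$. The *planar* swimmer has $u_3=0$ and lies in the plane $(e_1,e_2)$, where the $\theta_i$ are ordinary angles.

### B. Swimmer dynamics

The links have drag coefficients $k_\parallel,k_\perp$. The head has translational coefficients $rk^h_\parallel,rk^h_\perp$ and rotational coefficient $\rho=r^3k_r$. The elastic torques are $k_{\rm el}\,d_i\times d_{i-1}$, and the magnetic torque is $m\,d_0\times B$. All parameters are positive. We choose units with $l=k_\perp=k_{\rm el}=m=1$ and set
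$$k=k_\parallel,\quad g=rk^h_\parallel,\quad h=rk^h_\perp,\quad K=g+Nk,\quad p=\frac1r,\quad \eta=\frac1{hr}.$$
The *anisotropies* of the head and of the tail are
$$a=h-g,\qquad b=1-k .$$

Let $v_0=\dot X\cdot d_0$ and $v_i=\dot x^i\cdot d_i$. The dissipation and the energy are
$$\mathcal D=h|\dot X|^2-av_0^2+\rho|\Omega|^2+\sum_{i=1}^N\Big(\int_0^1|\dot x^i|^2ds-bv_i^2\Big),\qquad \mathcal E=-\sum_{i=1}^Nd_{i-1}\cdot d_i-B\cdot d_0 .$$
The force and torque balances of [1] are the equation $\frac12\partial_{\dot q}\mathcal D=-\partial_q\mathcal E$, tested against rigid motions and against rotations of the part of the tail beyond each joint. These motions span all velocities. Since $\mathcal D$ is positive definite, we obtain an analytic system
$$\dot q=F_0(q)+u_1F_1(q)+u_2F_2(q)+u_3F_3(q).\tag{1}$$

System (1) is invariant under isometries acting on both the swimmer and the vector $B$. It gives $\Omega\cdot d_0=0$, and the roll of the head does not affect $(X,\theta)$. The roll nevertheless remains part of the state to be controlled.

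The field acts only through the torque
$$\tau=\partial_{\theta_0}(B\cdot d_0)=(u_2,u_3)+O(|\theta||B|).\tag{2}$$
For small $\theta$, every $\tau$ is produced by a field with $|B|\le2|\tau|$. Starting from $0$, the change $\tau\to-\tau$ preserves $x$ and reverses both $\theta$ and the transverse part $X_\perp$ of $X$.

## III. Theoretical Framework

### A. Preliminaries

In the linearization at $0$, each transverse direction obeys the planar equation
$$\mathsf M\dot\theta=-\mathsf H\theta+\tau\,(1,0,\dots,0)^\top .$$
Here $\mathsf M$ is symmetric positive definite, and $\mathsf H$ is the matrix of $\sum(\theta_{i-1}-\theta_i)^2$.

Let $y(\xi)$ be the transverse displacement at distance $\xi\in[0,N+r]$ from the free tip. It is piecewise affine, with slope $\theta_i$ on body $i$. The head is body $0$ and corresponds to $[N,N+r]$. By force balance, $hy(N+r)+\int_0^Ny$ is constant. We take this constant to be zero, so that $y$ is a linear function of $\theta$.

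Let $J(\xi)=\int_0^\xi(\xi-\xi')y(\xi')\,d\xi'$. For a motion proportional to $e^{st}$, the torque balances at the joints and the force balance give
$$J(0)=J'(0)=0,\qquad J'''(n^+)-J'''(n^-)=-sJ(n)\quad(1\le n\le N),\tag{3}$$
$$J'''(N^+)+pJ''(N)+\eta J'(N)=0.\tag{4}$$

Lemma 1 below shows that the linear equation for $\theta$ is controllable. Its Brunovský form provides linear coordinates $z_0,\dots,z_N$ with $\dot z_n=z_{n+1}$, where $z_{N+1}$ denotes $\tau$ plus a linear function of the state.

The straight configurations are the equilibria, so they form the $z_0$-axis. Hence $z_{N+1}$ does not depend on $z_0$, and $c=(z_1,\dots,z_N)$ is a linear coordinate system for the bending angles $\theta_{i-1}-\theta_i$. By parity, the nonlinear system satisfies
$$\dot z_n=z_{n+1}+O\big(|\theta|^2(|\theta|+|\tau|)\big).\tag{5}$$

### B. Notations

We write $\sigma=z_N$, $\zeta=z_{N-1}$ and $Z=(z_0,\dots,z_{N-1})$, and we use the norm $|\theta|^2=|Z|^2+|\sigma|^2$.

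For the linear motion $z_0=e^{st}$, the amplitude $y$ is a real polynomial of degree $N$ in $s$. Take $s=\mathrm i\omega$. The quantity $\omega\operatorname{Im}(\bar yy')$ is constant on body $i$, and we call it $\Pi_i(\omega)$. It is positive when the wave travels toward the tip. Define
$$\Pi(\omega)=\frac1K\Big(a\Pi_0+b\sum_{i=1}^N\Pi_i\Big)=\alpha_1\omega^{2N}+\alpha_2\omega^{2N-2}+\dots+\alpha_N\omega^2.\tag{6}$$
We set $\alpha_2=0$ if $N=1$. We let $\alpha_*$ be the first nonzero $\alpha_j$, with $\alpha_*=0$ if $\Pi=0$.

With $[F,G]=DG\,F-DF\,G$, we also define
$$\chi=dx\big(\operatorname{ad}_{F_2}^4F_0\big)(0),\qquad \psi=dx\big(\big[[F_0,F_3],[F_2,[F_2,F_3]]\big]\big)(0).$$

### C. Definitions

**Definition 1.** The swimmer is *locally controllable in time $T$* with a given class of fields if any two states close enough to $0$ can be joined in time $T$ by a field of that class. It is

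- *STLC* if this holds with $|B|\le\varepsilon$, for all $T,\varepsilon>0$;
- *$(L^\infty,B)$-STLC* if, for some $M$, it holds with $|u_1|\le M$ and $|(u_2,u_3)|\le\varepsilon$, for all $T,\varepsilon>0$;
- *B-STLC* if, for some $M$, it holds with $|B|\le M$, for all $T>0$.

Each notion implies the next. The $(W^{1,\infty},B)$-STLC of [1], [4] implies the second.

**Definition 2.** A *stroke* is a trajectory on an interval $[0,T]$ with $q(0)=0$ and $\theta(T)=0$. Its *displacement* is $\Delta x=x(T)$.

### D. Theorems

Besides the Hautus test and the Brunovský form, we use three classical results.

- *Linear test* [16]. If a smooth system has a controllable linearization at an equilibrium, it can be steered between that equilibrium and any nearby state, in either direction and in any given time. The control can be chosen to depend smoothly on that state and to vanish with it.
- *Spectral factorization.* An even real polynomial that is nonnegative on $\mathbb R$ equals $|R(\mathrm i\omega)|^2$ for some real polynomial $R$.
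- *Borsuk–Ulam theorem.* A continuous odd map from the boundary of a bounded, symmetric, open neighborhood of $0\in\mathbb R^n$ into $\mathbb R^{n-1}$ has a zero.

## IV. Main Results

The first result places no restriction on time.

**Theorem 1.** *Let $N\ge1$ and assume $(k_\perp-k_\parallel)(k^h_\perp-k^h_\parallel)\ge0$. Consider the planar or the spatial swimmer.*

1. *If $a=b=0$, every stroke has $\Delta x=0$.*
2. *Otherwise, for each $M$ there are $\vartheta,\kappa>0$ such that every stroke with $|B|\le M$ and $|\theta|\le\vartheta$, of any duration $T$, satisfies*
$$\operatorname{sign}(a+b)\,\Delta x\ \ge\ \kappa\int_0^T|c|^2dt .$$
*In the planar case, $\vartheta$ and $\kappa$ do not depend on $M$.*

*In particular, the swimmer is not B-STLC. Moreover, for every $T$, it is not locally controllable in time $T$ with sufficiently small fields.*

The second result allows all positive parameters.

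**Theorem 2.** *Let $N\ge1$.*

1. *If $\alpha_1\ne0$, neither the planar nor the spatial swimmer is B-STLC.*
2. *If $\alpha_1=0$ and $\alpha_2\neq0$, neither is $(L^\infty,B)$-STLC.*
3. *If $\alpha_1=0$ and $(\alpha_2,\chi)\ne(0,0)$, the planar swimmer is B-STLC if and only if $\alpha_*\chi<0$. It is STLC if and only if $\alpha_*\chi<0$ and $\alpha_2=0$.*
4. *If $\alpha_1=0$ and $\psi\ne0$, the spatial swimmer is B-STLC. It is STLC if and only if $\alpha_2=0$.*

Formula (9) gives $\alpha_1$ for every $N$, up to a positive factor. For two links, the Appendices also give $\alpha_2$ and $\chi$, with the following consequences.

**Theorem 3.** *Let $N=2$.*

1. *If $k_\parallel\le k_\perp$, the planar swimmer is never $(L^\infty,B)$-STLC. It is B-STLC if and only if $\alpha_1=0$ and $\alpha_2\chi<0$.*
2. *If $l=2r$ and $k_\parallel:k_\perp:k^h_\parallel:k^h_\perp=1:2:24:16$, the planar swimmer is B-STLC.*
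3. *If $l=r$ and $k_\parallel:k_\perp:k^h_\parallel:k^h_\perp=2:4:2:1$, the spatial swimmer is STLC, while the planar swimmer is not even B-STLC.*

**Comparison with [1].** The bracket coefficients of [1] are $\alpha=-2\alpha_1$ and, when $\alpha=0$, $\gamma=-2\alpha_2$ (see Section V-D). Parts 1 and 2 of Theorem 2 therefore extend the two parts of its theorem. The argument of [1] for $\alpha=0$ needs $\gamma\neq0$, which can fail. Theorem 3 covers that case when $k_\parallel\le k_\perp$.

We work from the balance laws of [1] and do not use the closed forms in its appendix, which differ from ours. For instance, the determinant printed there has a nonzero limit as $r\to0$, although turning a head of zero radius dissipates nothing.

## V. Proofs

We first show that linear waves travel toward the tip on every body and at every frequency. We then build a corrected axial position whose derivative is governed by $\Pi$, which gives Theorem 1. Its quartic terms give Theorem 2.

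### A. Properties of the linearized swimmer

**Lemma 1.** *The linearized equation for $\theta$ is controllable.*

*Proof.* Otherwise, the Hautus test and the symmetry of $\mathsf M$ and $\mathsf H$ give a nonzero motion $e^{st}\theta$ with $s\le0$, $\tau=0$ and $\theta_0=0$. If $s=0$, all the $\theta_i$ are equal, hence zero.

Let $s<0$. The total torque balance is $J(N)+rJ'(N)=\rho\theta_0=0$. Equations (3) and (4) give $J'''(N^-)=sJ(N)$ and $pJ''(N)=-\eta J'(N)$. So at $N^-$ the vector $(J,J',J'',J''')$ either vanishes or has strictly alternating signs.

In the first case $J\equiv0$. In the second, the signs persist as $\xi$ decreases, along links by Taylor's formula and across joints by (3). This contradicts $J(0)=0$. ∎

The next proof uses an angular version of the count of sign changes for cyclic feedback systems, due to Mallet-Paret and Smith [14].

**Lemma 2.** *Let $s=\mathrm i\omega$ with $\omega>0$. The solutions of (3)–(4) form a complex line, and every nonzero solution has $\operatorname{Im}(\bar yy')>0$ on each body.*

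*Proof.* Let $\mathcal S$ be the two-dimensional space of piecewise cubic $C^2$ solutions of (3). Write $J_j=J^{(j)}$ for $0\le j\le3$, extend this sequence by $J_{j+4}=-\mathrm i\omega J_j$, and set $D_j=\operatorname{Im}(\bar J_jJ_{j+1})$. We must show that $D_2>0$.

Integration by parts gives
$$(\bar J_1J_2-\bar J_0J_3)(\xi)=\int_0^\xi|J_2|^2+\mathrm i\omega\sum_{\text{joints }n<\xi}|J(n)|^2 .\tag{7}$$
Hence $(J_2,J_3)(\xi)$ are linear coordinates on $\mathcal S$ at any point of any body.

*Step 1: a monotone angle.* For $J\neq0$, delete the zero terms of the sequence $(J_j(\xi))_j$. Consider the increments of the argument, taken in $(-\pi,\pi]$, between consecutive remaining terms. Over one period, their sum $\Sigma$ equals $-\pi/2$ modulo $2\pi$. Let $\mathcal V(\xi)$ be the sum of their absolute values.

Replacing $J_j$ by $J_j+tJ_{j+1}$, with $t\ge0$ and periodically in $j$, does not increase $\mathcal V$. Indeed, inserting the new term between $J_j$ and $J_{j+1}$ leaves $\mathcal V$ unchanged, and deleting $J_j$ cannot increase it. The jump in (3) is such a replacement, with $j=3$. By Horner's scheme, advancing along a link is a product of such replacements. So $\mathcal V$ is nonincreasing in $\xi$.

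At the tip, $J_0=J_1=0$. The three mutual angles of $J_2,J_3,-\mathrm iJ_2$ add up to at most $2\pi$, and $\mathcal V=\pi/2$ if $J_2J_3=0$. Thus $\mathcal V\le3\pi/2$ everywhere, and there are two possibilities:

- $\Sigma=3\pi/2$ and all increments are nonnegative;
- $\Sigma=-\pi/2$ and the increments of either sign total at most $\pi$ in absolute value.

Let $\mathcal O\subset\mathcal S$ be the open set on which $0$ is interior to the triangle $J_1J_2J_3$ at $N^+$. There, two consecutive increments have the sign of $D_1$ and total more than $\pi$ in absolute value. So on $\mathcal O$ we have $D_1(N)>0$, and $\mathcal V\equiv3\pi/2$ along the tail.

*Step 2: the head.* At $N^+$, write $J_1=A_2J_2+A_3J_3$, where $A_2,A_3$ do not depend on $(p,\eta)$. One solution of (4) is
$$(J_1,J_2,J_3)=(A_2-pA_3,\ 1+\eta A_3,\ -p-\eta A_2).$$
Its value $D_1(N)$ is an affine function of $(p,\eta)$. If this value is nonzero and $p,\eta>0$, then (4) places the solution in $\mathcal O$. The affine function is therefore nonnegative on the open quadrant.

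At $p=\eta=0$ we have $J_3=0$, and (7) gives $D_1(N)=\omega\sum|J(n)|^2$. This sum is positive. Otherwise there would be no jumps, so $J=\xi^2/2$, contradicting $J(1)=0$.

Hence $D_1(N)>0$ for all $p,\eta>0$. The displayed solution is thus nonzero, spans the solutions of (4), and lies in $\mathcal O$. On the head, (4) gives $D_2=\eta D_1(N)>0$.

*Step 3: the links.* Let $J\in\mathcal O$, and suppose that the constant $D_2$ is nonzero on some link. On that link,
$$D_1''=D_2,\qquad D_0''''=2D_2,\qquad D_3'''=-\omega|J_3|^2 .$$
So on some subinterval each $D_j$ has a constant sign $\epsilon_j=\pm1$. There,
$$0=\mathcal V'=\sum_{j=0}^2(\epsilon_{j-1}-\epsilon_j)\frac{D_j}{|J_j|^2},\qquad\epsilon_{-1}=\epsilon_3 .$$
Each term is nonpositive, so all the signs agree. Then $\Sigma=\pm3\pi/2$, and only the plus sign is possible.

Thus $D_2\ge0$ on $\mathcal O$ for each link. In the coordinates $(J_2,J_3)$, the form $D_2=\operatorname{Im}(\bar J_2J_3)$ takes negative values near each of its zeros. Since $\mathcal O$ is open, $D_2>0$ on $\mathcal O$. ∎

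**Proposition 1.** *There is $\kappa_0>0$ such that $\Pi_i(\omega)\ge\kappa_0\sum_{n=1}^N\omega^{2n}$ for all real $\omega$ and all $0\le i\le N$.*

*Proof.* By Lemma 2, it suffices to show that the coefficients of $\omega^2$ and $\omega^{2N}$ in $\Pi_i$ are positive. We may multiply $y$ by a nonzero real constant.

*Low frequency.* Write $y=y^0+sy^1+\cdots$, and similarly for $J$. Each $y^j$ has zero mean for the measure $\mathbf 1_{[0,N]}d\xi+h\delta_{N+r}$, whose barycenter is $\xi_c>N/2$. Thus we may take $y^0=\xi-\xi_c$, so that $J^0=\xi^2(\xi-3\xi_c)/6$ is negative on $(0,N]$. By (3), the slope of $y^1$ increases strictly at each joint.

Let $L_i$ be the affine function equal to $y^1$ on body $i$. By convexity, the mean $L_i(\xi_c)$ of $L_i$ is strictly less than the mean of $y^1$, which is zero. The coefficient of $\omega^2$ is $y^0(y^1)'-y^1=-L_i(\xi_c)>0$.

*High frequency.* Now write $y=s^N(y^0+y^1/s+\cdots)$, with $y^0\neq0$. By (3), $J^0(n)=0$, and $-J^1(n)$ is the jump of the slope of $y^0$ at $n$. Since $J''=y$ is piecewise affine,
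$$\begin{aligned}6J(1)&=2y(0)+y(1),\\ 6\big(J(n-1)-2J(n)+J(n+1)\big)&=y(n-1)+4y(n)+y(n+1)\qquad(1\le n<N).\end{aligned}\tag{8}$$
So we may take $y^0(n)=(-1)^nt_n$, where $t_0=1$, $t_1=2$ and $t_{n+1}=4t_n-t_{n-1}$. By (4), the slope of $y^0$ on the head is $-(-1)^N\mu$, with
$$\mu=pt_N+\eta(2t_N-t_{N-1})/6>0 .$$
Hence $J^1(n)=(-1)^nC_n$, where
$$C_{-1}=C_0=0,\qquad C_n=6t_n\quad(1\le n<N),\qquad C_N=\mu+t_N+t_{N-1}.$$

Apply (8) to $y^1$, multiply by $y^0$ and sum. The leading coefficient on the link $[n,n+1]$ is then
$$y^0(n+1)y^1(n)-y^0(n)y^1(n+1)=6\sum_{j=0}^nt_j(C_{j-1}+2C_j+C_{j+1})>0 .$$
By (7), the leading coefficient of $\Pi_0=\omega\eta D_1(N)$ is $\eta(\sum C_n^2-\mu C_N)$. It is positive because $C_N>\mu$. ∎

The proof shows that $\alpha_1$ is a positive multiple of
$$a\eta\Big(\sum_{n=1}^NC_n^2-\mu C_N\Big)+6b\sum_{n=0}^{N-1}(N-n)\,t_n\,(C_{n-1}+2C_n+C_{n+1}).\tag{9}$$

### B. Proof of Theorem 1

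We pass from a frequency inequality to a monotone function, as in the theory of dissipative systems [15]. The *symbol* of a form $Q=\sum Q_{ij}\,z_i\cdot z_j$ is twice its mean value on the planar linear motion $z_0=\cos\omega t$.

**Lemma 3.** *Let $Q$ be such a form in $z_1,\dots,z_N$, with symbol $\Pi$. Near $\theta=0$ there is a smooth function $\Phi$ such that*
$$\dot\Phi=Q+O\big(|\theta||c|^2(|\theta|+|\tau|)\big).\tag{10}$$
*The difference $\Phi-x$ depends only on $\theta$ and is invariant under transverse linear isometries. In the planar case, $\Phi$ can be chosen so that $\dot\Phi$ does not depend on $\tau$.*

*Proof.* Let $W=(hX+\sum_i\int x^i)/(h+N)$. The force balance reads
$$(h+N)\dot W=av_0d_0+b\sum_{i\ge1}v_id_i.\tag{11}$$
At a straight configuration all the $v_i$ coincide, and the axial force balance makes them zero for any torques at the head and the joints. The velocities are linear in these torques, so $v_i=O(|c|(|c|+|\tau|))$. The quadratic part of $\dot W\cdot e_1$ is therefore a form $Q_0$ in $z_1,\dots,z_{N+1}$ with no term $|z_{N+1}|^2$.

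To find its symbol, let $\Xi=(gX+k\sum_i\int x^i)\cdot e_1$. To second order, the force balance also gives
$$\dot\Xi=a\,\dot y(N+r)\cdot\theta_0+b\int_0^N\dot y\cdot y'\,d\xi ,$$
and this form has symbol $K\Pi$. Since $\Xi/K-W\cdot e_1$ is an even function of $\theta$, the symbol of $Q_0$ is $\Pi$.

Along the linear system, integration by parts reduces $Q-Q_0$ to a combination of the $|z_n|^2$, up to the derivative of a form $S$ in $z_1,\dots,z_N$. This combination has symbol zero, so it vanishes. Thus $Q=Q_0+\dot S$.

In $S$ and $Q$, replace each $\theta_{i-1}-\theta_i$ by $d_{i-1}-d_i$. This gives functions $\tilde S,\tilde Q$ that are invariant under rigid motions and differ from $S,Q$ by $O(|\theta|^2|c|^2)$. Set
$$P=W+\tilde Sd_0,\qquad\Phi=P\cdot e_1 .$$

By (11), the part of $\dot P$ orthogonal to $d_0$ is $O(|c|^2(|c|+|\tau|))$. The scalar $\dot P\cdot d_0-\tilde Q$ is invariant under rotations. We may therefore evaluate it at $\theta_0=0$, where $|\theta|$ is comparable to $|c|$. By Taylor's formula and parity, it is $O(|c|^3(|c|+|\tau|))$. Projecting $\dot P$ on $e_1$ gives (10).

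In the plane, let $G$ be the vector field multiplying $\tau$. Let $\pi(q)$ be the point where the $G$-orbit of $q$ meets $\{\sigma=0\}$. It is reached in time $O(|c|)$, and $\pi$ commutes with isometries. Since $GP=O(|c|^2)$, we have $P\circ\pi-P=O(|c|^3)$.

In the head frame this difference depends only on $c$, and its axial component is even, hence $O(|c|^4)$. Replacing $P$ by $P\circ\pi$ thus makes $\dot\Phi$ independent of $\tau$, and changes its value at $\tau=0$ by $O(|\theta||c|^3)$. ∎

We now prove Theorem 1. If $a=b=0$, then $W$ is constant by (11).

Otherwise, let $\epsilon=\operatorname{sign}(a+b)$. By Proposition 1 and spectral factorization, there are $\kappa>0$ and a real polynomial $R(s)=\sum_{n=1}^NR_ns^n$ such that
$$\epsilon\,\Pi(\omega)=2\kappa\sum_{n=1}^N\omega^{2n}+|R(\mathrm i\omega)|^2 .$$
Apply Lemma 3 with $\epsilon Q=2\kappa|c|^2+|\sum R_nz_n|^2$. For $|B|\le M$ and $|\theta|\le\vartheta$, with $\vartheta$ small, we obtain $\epsilon\dot\Phi\ge\kappa|c|^2$. In the plane, no bound on $B$ is needed. Over a stroke, the increment of $\Phi$ is $\Delta x$, which gives the inequality.

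Finally, trajectories from $0$ satisfy $|\theta|\le\vartheta$ if $M$ is fixed and $T$ is small, or if $T$ is fixed and the field is small. The translates of $0$ in the direction $-\epsilon e_1$ are then unreachable. ∎

### C. Two lemmas on short strokes

The first lemma collects estimates of the type used in [6]–[9]. Integrals are over $[0,T]$.

**Lemma 4.** *Fix $M$. For strokes with $|B|\le M$ and $T$ small, we have $\|\theta\|_\infty\le CT$. With $\varrho=\|\tau\|_\infty+\|\theta\|_\infty$, we also have*
$$\int|Z|^j\le CT^j\int|\theta|^j\quad(j=2,4),\qquad \int|z_n|^2\le CT^2\int\big(|z_{n+1}|^2+|\theta|^4\big)\quad(n<N),$$
$$\int|\theta|^4\le C\varrho^2\int|Z|^2,\qquad \int|Z|^2\le(1+CT^2)\int|\zeta|^2 .$$

*Proof.* The bound on $\theta$ and the first line follow by integrating (5) from zero initial data. Also by (5),
$$\frac d{dt}\big(|\sigma|^2\sigma\cdot\zeta\big)=|\sigma|^4+O\big(\varrho|\zeta||\sigma|^2+\varrho|\theta|^5\big).$$
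Integrate over the stroke, and use $|\theta|^4\le2|\sigma|^4+2\varrho^2|Z|^2$ and Young's inequality. This gives the bound on $\int|\theta|^4$. The last estimate follows by summing the bounds on $\int|z_n|^2$ over $n\le N-2$. ∎

Fix $M$ and $T$. A *positive family* is the closed unit ball of a normed space of torques, of dimension $2N+5$, with these properties:

- the torques are defined on a common interval of length at most $T$;
- they keep $\theta$ small and are produced by fields with $|B|\le M$;
- each torque on the unit sphere that yields a stroke has $\Delta x>0$.

A *negative family* is defined in the same way, with $\Delta x<0$.

**Lemma 5.** *There is an absolute constant $n_0$ with the following property. If a positive and a negative family exist, the swimmer is locally controllable in time $n_0T$ with $|B|\le M$.*

*Proof.* Call a rigid motion *attainable* if a field with $|B|\le M$ steers $0$ to its image under that motion. By invariance, products of attainable motions are attainable. The construction below uses a bounded number of pieces, each of duration at most $T$. Any remaining time is spent at rest.

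*Axial translations.* By compactness, the strokes on the unit sphere of the positive family satisfy $\Delta x\ge x_0$ for some $x_0>0$. Let $0<x_1<x_0$. The torques in the open ball whose final value of $x$ is less than $x_1$ form a symmetric open neighborhood of $0$.

The final value of $(\theta,X_\perp)$ is odd in $\tau$ and has at most $2N+4$ components. By the Borsuk–Ulam theorem, it vanishes at a boundary point of this neighborhood. That point is not on the unit sphere, since $x_1<x_0$. So it has $\Delta x=x_1$.

In space this stroke may also roll the head. Following it by its mirror image cancels the roll and doubles the translation. Using both families, we attain every small translation $\mathsf T(x_1)$ along $e_1$.

*Planar motions.* By the linear test, planar torques steer $\theta$ from $0$ to $(\varepsilon,\dots,\varepsilon)$. This gives attainable planar motions $\Lambda(\varepsilon)$ of angle $\varepsilon$, smooth in $\varepsilon$, with $\Lambda(0)=\mathrm{Id}$. The product $\mathsf T(x_1)\Lambda(\varepsilon)\mathsf T(x_2)\Lambda(-\varepsilon)$ is the translation by
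$$x_1e_1+x_2(\cos\varepsilon\,e_1+\sin\varepsilon\,e_2)+O(\varepsilon^2),$$
with a remainder independent of $x_1,x_2$. For a fixed small $\varepsilon\neq0$, these vectors cover a neighborhood of zero in the plane. Composing with $\Lambda$ gives all small planar rigid motions.

*Spatial motions.* Apply this in the planes $(e_1,e_2)$ and $(e_1,e_3)$. We obtain all small translations and all small rotations about $e_2$ and $e_3$. Conjugating the rotations about $e_2$ by a fixed small rotation about $e_3$ gives a third independent axis. By the inverse function theorem, all small rigid motions are attainable.

*General endpoints.* By the linear test, any state near $0$ can be steered to a straight state near $0$, and can be reached from one. Two such straight states differ by a small rigid motion. ∎

### D. Proof of Theorem 2

Apply Lemma 3 with $Q=\sum_j\alpha_j|z_{N+1-j}|^2$. To disprove controllability, it suffices to show that $\Delta x$ cannot take both signs.

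**Part 1.** For a fixed bound on $B$, (10) and Lemma 4 give
$$\Delta x=(\alpha_1+O(T))\int|\theta|^2 .$$

**Part 2.** By (10), the terms of $\dot\Phi$ that contain $\tau$ are at least cubic in $\theta$. By invariance, the only cubic one not involving $Z$ is a multiple of $|\sigma|^2\sigma\cdot\tau$. We remove it by subtracting a multiple of $|\sigma|^4$ from $\Phi$. Then
$$\dot\Phi=\alpha_2|\zeta|^2+O\Big(\sum_{n\le N-2}|z_n|^2+|\theta|^4+|\tau||Z||\theta|^2\Big).$$
Lemma 4 gives $\Delta x=(\alpha_2+O(T^2+\varrho^2))\int|\zeta|^2$. By (2), $\varrho$ is small when $u_1$ is bounded and $T,u_2,u_3$ are small.

**Part 3.** Take the planar $\Phi$, for which $F_2\Phi=0$. For some constant $\chi_0$,
$$\dot\Phi=F_0\Phi=Q+\chi_0|\theta|^4+O\big(|Z||\theta|^3+|\theta|^6\big).\tag{12}$$
Along the $F_2$-orbit of $0$, with parameter $s$, we have $\sigma=s+O(s^3)$ and $Z=O(s^3)$. Since $d\Phi(0)=dx$, it follows that $\chi=F_2^4F_0\Phi(0)=24\chi_0$ when $\alpha_1=0$. Applying $[F_2,[F_0,F_2]]$ and $[[F_0,F_2],[F_0,[F_0,F_2]]]$ to $\Phi$ similarly gives the values of $\alpha$ and $\gamma$ quoted in Section IV.

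Let $\alpha_*z_n^2$ be the nonzero term of $Q$ with the largest index $n$. For a fixed bound on $B$, (12) and Lemma 4 give, uniformly as $T\to0$,
$$\Delta x=(\alpha_*+o(1))\int z_n^2+(\chi_0+o(1))\int|\theta|^4.\tag{13}$$
The first term is absent if $Q=0$.

Suppose $\alpha_*\chi\ge0$. If $\chi\ne0$, then $\chi\Delta x\ge0$. If $\chi=0$, then $\alpha_*=\alpha_2\neq0$, and $\int|\theta|^4\le C\int\zeta^2$ gives $\alpha_2\Delta x\ge0$. So the swimmer is not B-STLC.

Suppose now $\alpha_*\chi<0$. The two terms of (13) compete, as in Kawski's examples [7, Section 5].

To obtain the sign of $\alpha_*$, fix a small $T$ and a space of smooth torques of dimension $2N+5$. The linearized map $\tau\mapsto z_n$ is injective. On a sphere of small radius $A$, we thus have $\int z_n^2\ge A^2/C$ and $\int|\theta|^4=O(A^4)$. This gives a family of the sign of $\alpha_*$, with arbitrarily small fields.

To obtain the other sign, take $\tau(t)=\varphi''(t/\varepsilon)$ on $[0,\varepsilon]$. Here $\varphi$ ranges over a ball in a subspace of $C_c^\infty(0,1)$ of dimension $2N+5$. By (5), uniformly on this ball,
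$$\sigma=\varepsilon\varphi'(t/\varepsilon)+O(\varepsilon^2),\qquad \zeta=\varepsilon^2\varphi(t/\varepsilon)+O(\varepsilon^3),\qquad z_j=O(\varepsilon^3)\quad(j\le N-2).\tag{14}$$
For strokes, (12) then gives
$$\Delta x=\varepsilon^5\int_0^1\big(\alpha_2\varphi^2+\chi_0\varphi'^4\big)+O(\varepsilon^6).$$
On a sphere of large radius the integral has the sign of $\chi$. If $\alpha_2=0$, any radius works. The bound on the field does not depend on $\varepsilon$, so Lemma 5 gives B-STLC, and STLC if $\alpha_2=0$. If $\alpha_2\ne0$, Part 2 excludes STLC.

**Part 4.** Use the spatial $\Phi$ and the same fast torques, now with $\varphi$ valued in $\mathbb R^2$. By (14) and invariance, the only terms of $\dot\Phi$ that can be larger than $O(\varepsilon^5)$ are multiples of
$$|\zeta|^2,\qquad|\sigma|^4,\qquad|\sigma|^2\sigma\cdot\tau,\qquad|\sigma|^2\zeta\cdot\tau,\qquad(\sigma\cdot\zeta)(\sigma\cdot\tau).$$
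Let $\wedge$ denote the determinant in $\mathbb R^2$, so that $(\zeta\wedge\sigma)(\sigma\wedge\tau)=(\sigma\cdot\zeta)(\sigma\cdot\tau)-|\sigma|^2\zeta\cdot\tau$. After subtracting suitable multiples of $|\sigma|^4$ and $|\sigma|^2\sigma\cdot\zeta$ from $\Phi$, these terms reduce to
$$\alpha_2|\zeta|^2+\chi_1|\sigma|^4+\psi_0(\zeta\wedge\sigma)(\sigma\wedge\tau)$$
for some constants $\chi_1,\psi_0$.

The quadratic part of $[F_2,F_3]\Phi$ is a combination of the $z_i\wedge z_j$, in which $\zeta\wedge\sigma$ has coefficient $3\psi_0$. The functions $F_2\Phi$ and $[F_0,F_3]\Phi$ are $O(|\theta|^3)$. Therefore
$$\psi=[F_0,F_3]\,F_2\,[F_2,F_3]\,\Phi(0)=3\psi_0 .$$
For strokes we have
$$\Delta x=\varepsilon^5\int_0^1\big(\alpha_2|\varphi|^2+H(\varphi)\big)+O(\varepsilon^6),\qquad H(\varphi)=\chi_1|\varphi'|^4+\psi_0(\varphi\wedge\varphi')(\varphi'\wedge\varphi'').$$

Identify $\mathbb R^2$ with $\mathbb C$, and let $\Gamma(t)=\Gamma_0+e^{\mathrm it}+e^{2\mathrm it}$. Then $\Gamma'\wedge\Gamma''=9+6\cos t$, and $(\Gamma'\wedge\Gamma'')\Gamma'$ has mean $3\mathrm i$. Since $\psi_0\neq0$, the mean $\bar H$ of $H(\Gamma)$ is a nonconstant affine function of $\Gamma_0$. It can thus be given either sign.

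Take $\varphi(t)=f(t)\Gamma(nt)$, with $f$ in a space of real test functions of dimension $2N+5$. As $n\to\infty$,
$$\int_0^1H(\varphi)=n^4\Big(\bar H\int_0^1f^4+o(1)\Big),$$
uniformly on the unit sphere. Fix a large $n$. As in Part 3, we obtain families of both signs for all small $\varepsilon$, with a large radius if $\alpha_2\ne0$ and with any radius if $\alpha_2=0$. Lemma 5 and Part 2 conclude the proof. ∎

### E. Proof of Theorem 3

If $b=0$, part 1 follows from Theorem 1, since $\alpha_1=0$ then forces $a=0$ and $\alpha_2=0$.

Let $b>0$ and $\alpha_1=0$. By Appendix A, $\alpha_2$ has the sign of $p+\eta-5$. By Appendix B, $\chi>0$ when $p+\eta=5$, and in that case $\alpha_*=0$. Parts 1–3 of Theorem 2 therefore cover all cases and give part 1.

In part 2, $(p,\eta,k,g)=(2,\frac12,\frac12,6)$. Appendix A gives $\alpha_1=0$ and $\alpha_2<0$. The right side of (16) equals $126588960$, so $\chi>0$.

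In part 3, $(p,\eta,k,g)=(1,4,\frac12,\frac12)$, so $\alpha_1=\alpha_2=0$. By part 1, the planar swimmer is not B-STLC. Appendix C shows that $\psi\ne0$, so the spatial swimmer is STLC. ∎

## VI. Conclusions

When the drag anisotropies do not have opposite signs, small motions under bounded fields cannot move the swimmer both ways along its axis. Adding links, time or a third field component does not remove this obstruction. With opposite anisotropies the leading drift can vanish. Quartic terms may then restore local controllability, and the planar and spatial answers can differ.

Outside Theorem 1, two degenerate cases remain undecided. They are $\alpha_1=\alpha_2=\chi=0$ in the plane, and $\alpha_1=\psi=0$ in space, where Theorem 2 only excludes $(L^\infty,B)$-STLC for $\alpha_2\ne0$. We also do not know whether the planar STLC case of Theorem 2 occurs for some $N\ge3$.

## Appendices

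Throughout, $N=2$. We use the local notation
$$\bar a=a\eta,\qquad \mu=7p+2\eta,\qquad C=\mu+9,\qquad S=C+16,\qquad R=C+36,$$
$$\beta=\theta_0-\theta_1,\qquad\delta=\theta_2-\theta_1 .$$

### A. The coefficients $\alpha_1$ and $\alpha_2$

With $\varsigma=s/6$, the polynomial solution of (3)–(4) is, up to a constant factor,
$$\begin{aligned}y(0)&=\varsigma^2-(9+p+\tfrac\eta2)\varsigma+1+2p+2\eta,& y(1)&=-2\varsigma^2+(6+2p+\eta)\varsigma+1+p,\\ y(2)&=7\varsigma^2+(18-\tfrac32\eta)\varsigma+1-2\eta,& J'(2)&=2\varsigma^2+\tfrac32(7+p)\varsigma+2+2p.\end{aligned}$$
By (6), $\alpha_1$ and $\alpha_2$ are positive multiples of
$$3\bar aS+4bR\qquad\text{and}\qquad3\bar a(17+23p+12\eta)+2b(27+40p+23\eta+5p^2+9p\eta+4\eta^2).$$
Thus $\alpha_1=0$ means that, for some real $t$,
$$\bar a=-4tR,\qquad b=3tS.\tag{15}$$
The second expression then equals
$$6t\,(p+\eta-5)\,(171+258p+138\eta+35p^2+38p\eta+8\eta^2).$$

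### B. The coefficient $\chi$

Assume (15) with $t\ne0$.

*Equations of motion.* The velocity of the first joint has axial and normal components $(v_0,n_0)$ in the head frame and $(v_1,n_1)$ in the frame of link 1. That of the second joint has components $(v_1,w)$ and $(v_2,n_2)$ in the frames of links 1 and 2. Let $f_i$ be the normal force exerted by body $i$ on the fluid, and let $m_1=\sin\beta$, $m_2=-\sin\delta$.

The torque balance of the head only determines $\tau$. The other equations are
$$\dot\theta=\big(\eta f_0-pn_0,\ \ n_1-w,\ \ \tfrac32n_2+3m_2\big),\qquad f_1=\tfrac12(n_1+w),\qquad f_2=\tfrac14n_2-\tfrac32m_2,$$
$$\begin{aligned}kv_1+gv_0\cos\beta-f_0\sin\beta+kv_2\cos\delta-f_2\sin\delta&=0,\\ \tfrac16(2n_1+w)+gv_0\sin\beta+f_0\cos\beta&=m_1-m_2,\\ \tfrac16(n_1+2w)+kv_2\sin\delta+f_2\cos\delta&=m_2-m_1 .\end{aligned}$$
Moreover $\dot\Xi=\sum b_if_i\sin\theta_i$, with $(b_0,b_1,b_2)=(\bar a/p,b,b)$.

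Treat $(w,m_1,m_2)$ as independent inputs and expand in $(\beta,\delta)$. At order zero, $n_1=-\frac72w-6m_1+15m_2$ and $f_0=w+3m_1-6m_2$. At order one,
$$Kv_1=(f_0-gn_1)\beta+(f_2-kw)\delta,\qquad v_0=v_1+n_1\beta,\qquad v_2=v_1+w\delta .$$
With $j=k-\frac14$, the corrections of order two are
$$\begin{aligned}\Delta n_1&=-6j\delta v_2-\tfrac92m_2\delta^2,&\Delta f_0&=-\tfrac13\Delta n_1-g\beta v_0+\tfrac12f_0\beta^2,\\ \Delta n_0&=\Delta n_1-\beta v_0+\tfrac12n_1\beta^2,&\Delta n_2&=-\delta v_2+\tfrac12w\delta^2 .\end{aligned}$$

*Two vector fields.* Let $G$ have inputs $(2,0,0)$, and let $Y$ have inputs $(6m_2-3m_1,m_1,m_2)$. Then $G$ is a nonvanishing multiple of $F_2$, and $Y-F_0$ is a multiple of $G$. So $\chi$ has the sign of the coefficient $I$ of $s^4$ in $K\,Y\Phi$ along the $G$-orbit of $0$.

At the origin, $G$ has $\dot\theta=\Theta=(\mu,-9,3)$ and forces $\bar f=(2,-\frac52,\frac12)$. We evaluate all homogeneous terms at $\theta=\Theta$, that is, at $(\beta,\delta)=(C,12)$.

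For $G$, the axial velocities $v_0,v_2$ and the corrections are
$$V_0=\frac{2C+6-(14C+24)k}K,\qquad V_2=V_0+7C+24,$$
$$\begin{aligned}\Delta G&=\big(24(\eta+3p)jV_2+\bar aCV_0+\tfrac12\mu C^2,\ -72jV_2,\ 216-18V_2\big),\\ \Delta f^G&=\big(24jV_2-gCV_0+C^2,\ -36jV_2,\ 36-3V_2\big).\end{aligned}$$
For $Y$, the leading terms are
$$Y=\big(-\tfrac92pS,\ \tfrac{15}2C+144,\ -\tfrac92C-144\big),\qquad f^Y=\big(0,\tfrac34C,-\tfrac34C\big),\qquad n_1=\tfrac92S,$$
$$V_0'=\frac{9k(C+8)(C+12)-9C}K,\qquad V_2'=V_0'-\tfrac92(C^2+24C+192).$$

*The quartic coefficient.* Define
$$\ell=\sum b_i(\Theta_if_i-\bar f_i\dot\theta_i)=\bar a(7f_0+2n_0)-b(2n_1+7w+6m_2).$$
At order zero it equals $-60t(12m_1+Cm_2)$. Its correction is
$$\Delta\ell=-\bar a(7g+2)\beta v_0+(\bar a+6b)\big(2j\delta v_2+\tfrac32m_2\delta^2\big)+\bar a\big(n_1+\tfrac72f_0\big)\beta^2 .$$

Write $K\,d\Phi=d\Xi+\sum\lambda_i\,d\theta_i$. Differentiate $G\Phi=0$ in $\theta_i$ and integrate along the orbit. Up to $O(s^5)$, this gives
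$$\theta=s\Theta+\tfrac{s^3}3\Delta G,\qquad \lambda_i=-sb_i\bar f_i-\tfrac{s^3}3\Big[b_i\big(\Delta f_i^G-\tfrac12\bar f_i\Theta_i^2\big)+\partial_i\Delta\ell^G\Big].$$
Hence $I=I_1+I_2+I_3+I_4$, where:

- $I_1$ is the cubic part of $\ell^Y$ at $\Theta$;
- $I_2$ is the linear part of $\ell^Y$ at $\frac13\Delta G$;
- $I_3=-\frac13\sum Y_i\,\partial_i\Delta\ell^G$;
- $I_4=\frac13\sum b_i\big[f_i^Y(\Delta G_i-\frac12\Theta_i^3)-Y_i(\Delta f_i^G-\frac12\bar f_i\Theta_i^2)\big]$.

By (15), the derivatives of $v_0^G$ and $v_2^G$ along $Y$ are $V_0'-9\eta S$ and $V_2'-72$. We obtain
$$\begin{aligned}I_1/t&=4R(7g+2)CV_0'+(14C+144)(24jV_2'-2592)-18RSC^2+120C^3-17280C,\\ I_2/t&=20C(\Delta G_2-\Delta G_1)-240(\Delta G_0-\Delta G_1),\\ I_3/t&=\tfrac43R(7g+2)\big[(\tfrac92pS+\tfrac{15}2C+144)V_0-C(V_0'-9\eta S)\big]\\&\quad+8(14C+144)j\big[(C+24)V_2-V_2'+72\big],\\ I_4/t&=-6RS(24jV_2-gCV_0+18C-81)+S\big[216(C+24)jV_2-432V_2-486C-9720\big].\end{aligned}$$

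Now use $(7g+2)p=g\mu+2\bar a$ and $(7g+2)\eta=\mu-7\bar a$. The sum becomes
$$KI/t=g(bP_1+kP_2)+b^2P_3+bkP_4+k^2P_5,\tag{16}$$
where, with $L=320CR/S$,
$$\begin{aligned}P_1&=18C^4+698C^3+3960C^2+18000C-51840-720p(7C+24),\\ P_2&=18C^4+1026C^3+792C^2-74736C-1503360+2160p(7C+24),\\ P_3&=-132C^3-4932C^2-50976C-137376+(2C+6)(L-720p),\\ P_4&=36C^4+1936C^3+28296C^2+266688C-191808-(12C+18)L+2880p(C-3),\\ P_5&=36C^4+1620C^3-3060C^2-465696C-1505952+4320p(C+15).\end{aligned}$$

*Sign for $b>0$ and $p+\eta=5$.* Here $C=19+5p>19$ and $320C\le L\le640C$. So $P_1,P_2,P_4,P_5$ are positive. Next,
$$g\eta=p+\frac{4b(11+p)}{3(7+p)}\ge2b,$$
which gives $g\ge2b/5$. Finally, $L\ge320C$ and $720p=144(C-19)$ give
$$2P_1+5P_3\ge36C^4+736C^3-16996C^2-154848C-577152 .$$
The right side equals $84960$ at $C=19$, and its quotient by $C^3$ is increasing. Thus $gbP_1+b^2P_3>0$, and $\chi>0$.

### C. The coefficient $\psi$

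Let $(p,\eta,k,g)=(1,4,\frac12,\frac12)$, so that $\Theta=(15,-9,3)$ and $Q=0$. We must show that $\zeta\wedge\sigma$ occurs in the quadratic part of $[F_2,F_3]\Phi$. Quartic changes of $\Phi$ and cubic changes of coordinates do not affect this part. We may therefore take $\theta_i$ to be the transverse part of $d_i$.

Let $U_1,U_2$ be the velocities of the two joints. Without elastic torques, the balance laws are
$$\dot d_0=4f_0-U_1+v_0d_0,\qquad\dot d_1=U_1-U_2,\qquad\dot d_2=\tfrac32(U_2-v_2d_2),$$
$$U_1=-\tfrac72U_2-\tfrac32v_2d_2+\lambda d_1,\qquad f_0+\tfrac12v_0d_0=U_2+\tfrac12v_2d_2-\tfrac12(\lambda-v_1)d_1,$$
where $f_0\perp d_0$ and $\lambda=\frac92v_1+\frac32v_2\,d_1\cdot d_2$.

For a transverse vector $w$, let $G_w$ be the solution with $U_2=Ue_1+2w$. The fields $G_{e_2},G_{e_3}$ are combinations of $F_2,F_3$, with a matrix that is a nonzero multiple of the identity at $0$. So we may use them in place of $F_2,F_3$.

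Put $\nu_i=\theta_i\cdot w$. To first order,
$$U=\tfrac13(11\nu_0-16\nu_1-\nu_2),\qquad v_1=U+2\nu_1,\qquad v_2=U+2\nu_2,\qquad v_0=v_1-7(\nu_0-\nu_1).$$
In terms of these linear forms, $\dot\theta=\Theta w+\mathcal A(\nu;\theta)+O(|\theta|^4)$, where
$$\mathcal A_1=\tfrac92v_1\theta_1-\tfrac32v_2\delta,\qquad\mathcal A_2=-\tfrac32v_2\theta_2,\qquad\mathcal A_0=2v_2\theta_2-(7v_1+3v_2)\theta_1-v_0\theta_0-\mathcal A_1 .$$
The condition $f_0\perp d_0$ gives the cubic part $\mathcal U(\nu;\theta,\theta)$ of $U$:
$$12\,\mathcal U=-U\big(11|\theta_0|^2-16|\theta_1|^2-|\theta_2|^2\big)+v_2\big(|\beta|^2+10\beta\cdot\delta+|\delta|^2\big)+16v_1|\beta|^2 .$$

Let $x_2$ be the abscissa of the second joint. Up to a constant and terms of order at least four,
$$\Phi=x_2+\frac12\sum\mathsf S_{ij}\,\theta_i\cdot\theta_j,\qquad \mathsf S=\frac1{36}\begin{pmatrix}-7&3&0\\3&-16&1\\0&1&7\end{pmatrix}.$$
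To check this, note first that $\mathsf S\Theta=-\frac13(11,-16,-1)$ cancels the linear part of $U$. Next, for $w=0$, the equations of Appendix B give at leading order
$$\dot x_2=4\beta^2+9\beta\delta+\delta^2,\qquad\dot\theta=(18\beta+39\delta,\ -6\beta-15\delta,\ -3\delta),\tag{17}$$
so that $\dot x_2+\theta^\top\mathsf S\dot\theta=0$. The derivative of the displayed function thus has no quadratic part. By Lemma 1, this property determines $\mathsf S$.

Consequently, the cubic part of $G_w\Phi$ is
$$\mathcal N(\nu;\theta,\theta)=\mathcal U(\nu;\theta,\theta)+\theta^\top\mathsf S\,\mathcal A(\nu;\theta).$$
We polarize $\mathcal N$ and $\mathcal U$ symmetrically in their last two arguments.

Let $E=(0,1,-1)$. The linear field in (17) sends $\Theta$ to $60\Theta+216E$. Hence the point $\theta=\Theta e_2+Ee_3$ has $z_0=0$. At this point, the quadratic part of $[G_{e_2},G_{e_3}]\Phi$ equals $2\mathcal N(E;\Theta,\Theta)-2\mathcal N(\Theta;\Theta,E)$. The formulas above give
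$$\mathcal A(E;\Theta)=\tfrac12(-1455,495,63),\qquad\mathcal A(\Theta;E)=(-1830,702,162),\qquad\mathcal A(\Theta;\Theta)=(15462,-5346,-486),$$
$$2\,\mathcal U(E;\Theta,\Theta)=-7833,\qquad2\,\mathcal U(\Theta;\Theta,E)=-14139 .$$
Therefore
$$2\mathcal N(E;\Theta,\Theta)=-7833+7996=163,\qquad2\mathcal N(\Theta;\Theta,E)=-14139+10508+3894=263 .$$
The difference is $-100$. Since $z_0=0$, only the term $\zeta\wedge\sigma$ can contribute to it. Thus $\psi\neq0$.
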